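# On Oblivious Geometric Alignment in Low Doubling Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric alignment seeks the rigid transformation that minimizes the Earth Mover's Distance (EMD) between two weighted point sets. We ask how well this can be done when each pattern must be put in position alone, without seeing the other. The answer is governed by the doubling dimension $\rho$. For patterns of unit weight and diameter at most one, we give a randomized placement rule under which any two patterns with optimal alignment cost $\mathrm{OPT}$ end up at expected EMD at most

$$\mathrm{polylog}(1/\epsilon)\cdot\big(\mathrm{OPT}^{\alpha}+\epsilon^2\big),\qquad \alpha=\min\Big\{\frac12,\ \frac{2}{\rho+2}\Big\}.$$

The bound depends on neither the number of points nor the Euclidean dimension. We prove that the exponent is optimal for every positive value the doubling dimension can take. For $\rho\ge2$, the same construction embeds the alignment distance into $L_1$ with exponent $1+\rho/2$, which is also optimal.

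## 1 Introduction

Two geometric patterns are often compared by moving one of them rigidly until their EMD is smallest (Cohen and Guibas 1999). The resulting transformation belongs to the pair, and says nothing about how to position either pattern against a third. Several applications need one position for each pattern.

**(1)** In multilingual word embedding, many vocabularies must be placed in a common space (Alaux et al. 2019). **(2)** In retrieval, the stored patterns are processed before the query is known. **(3)** In geometric learning, a point cloud is often brought to a canonical position before a model reads it (Dym, Lawrence, and Siegel 2024).

Ding and Ye (2019) showed that part of the work can be done on each pattern separately. A pattern of doubling dimension $\rho$ can be compressed to $(2/\epsilon)^\rho$ points, in any Euclidean dimension, while its alignment costs are approximately preserved. The compressed patterns must still be aligned in pairs. They also observed that EMD embeddings do not apply, because the transformation is unknown when a pattern is embedded. This suggests our question:

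*Does low doubling dimension allow the alignment itself to be done on each pattern separately, and at what price?*

We determine the price up to logarithmic factors. A pair with optimal cost $\mathrm{OPT}$ pays $\mathrm{OPT}^{\min\{1/2,\,2/(\rho+2)\}}$ (Theorem 1). For $\rho\geq 2$, the distance $\delta=\sqrt{\mathrm{OPT}}$ can also be represented by $L_1$ distances lying between $\delta^{1+\rho/2}$ and $\delta$ (Theorem 2). Both statements allow an additive error that can be chosen freely. Neither exponent can be improved, even by someone who sees all the patterns and has unlimited time (Theorems 3 and 4). In particular, no power of $\mathrm{OPT}$ can be guaranteed without a bound on the doubling dimension.

Sections 1.1 and 1.2 contain the definitions and related work. Section 2 presents the placement rule and its analysis, Section 3 gives its running time, and Section 4 proves the lower bounds.

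### 1.1 Preliminaries

A *pattern* is a finite subset of $\mathbb R^d$ of diameter at most $1$, with positive weights summing to $1$. We identify it with a probability distribution. For diameter $\Delta$, all costs scale by $\Delta^2$. By appending zero coordinates we assume $d\ge4$.

**Definition 1 (EMD and Geometric Alignment).** Let
$$\mathcal{EMD}(A,B)=\min_\pi\ \mathbb E_{(a,b)\sim\pi}\|a-b\|^2,$$
where $\pi$ ranges over the flows (couplings) between $A$ and $B$. Let $\mathrm{OPT}(A,B)=\min_{\mathcal T}\mathcal{EMD}(A,\mathcal T(B))$, where $\mathcal T$ ranges over rigid transformations, including reflections. Put $\delta(A,B)=\sqrt{\mathrm{OPT}(A,B)}$.

Both $\sqrt{\mathcal{EMD}}$ and $\delta$ satisfy the triangle inequality. For centered patterns and a fixed flow, the best translation is zero and the best cost is $\mathbb E\|a\|^2+\mathbb E\|b\|^2-2\|\mathbb E\,ab^T\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Hence $\delta\le1$, and appending zero coordinates does not change $\mathrm{OPT}$.

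**Definition 2 (Doubling Dimension).** For $a\in A$, let $Ball(a,R)=\{p\in A:\|p-a\|\le R\}$. The doubling dimension of $A$ is the least $\rho$ such that every such ball is covered by at most $2^\rho$ such balls of half its radius. The class $\mathcal P_\rho$ consists of the patterns of doubling dimension at most $\rho$.

The positive values of the doubling dimension are thus $\log_2M$ for integers $M\ge2$. Halving the radius $\lceil\log_2(2R/t)\rceil$ times gives the following fact.

**Claim 1.** *If $A\in\mathcal P_\rho$ and $0<t\le R$, every subset of $Ball(a,R)$ splits into at most $(4R/t)^\rho$ parts of diameter at most $t$.*

**Definition 3 (Oblivious Alignment).** A *pose* of $A$ is its image under an affine distance-preserving map $\mathbb R^d\to\mathbb R^{d'}$. An *oblivious scheme* assigns to each pattern $A$ a random pose $A^*$ in a common space $\mathbb R^{d'}$. It uses only $A$, a random seed shared by all patterns, and private coins.

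Our scheme uses $d'=2d$, and $d'=d$ suffices when $d$ is large. Our lower bounds allow any $d'$.

Equal total weights are essential. Suppose partial matching is allowed, and give unit weights to the endpoints of two segments of lengths $0.5$ and $0.6$ and to the vertices of two triangles with sides $(0.5,0.6,0.7)$ and $(0.5,0.6,0.8)$. Each segment aligns perfectly with each triangle. If one placement made all four costs small, the segments would nearly share an endpoint, and the distance between their other endpoints would be close to both $0.7$ and $0.8$.

Throughout, $\rho$ is fixed and constants may depend on it. For $\epsilon\in(0,1/2]$, put $J=\lceil\log_2(1/\epsilon)\rceil$. We write $X\lesssim Y$ if $X\le CJ^CY$ for some $C$ depending only on $\rho$. For a matrix $X$, let $|X|=(X^TX)^{1/2}$.

### 1.2 Existing Results and Our Approach

The closest work is the compression method of Ding and Ye (2019) and its robust extension (Ding, Liu, and Ye 2022). Both leave the transformation to a pairwise solver. Translations alone can be handled obliviously by using the centroid as a reference point (Klein and Veltkamp 2005).

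For patterns in a fixed position, hashing and embedding EMD are well studied (Charikar 2002; Indyk and Thaper 2003). Li and Anantharam (2019) couple many distributions at once with nearly optimal pairwise costs. These methods use a ground space common to all inputs, and our task is to create one.

With rotations, Dym, Lawrence, and Siegel (2024) give topological obstructions to continuous canonicalization. Sanchez et al. (2026) give a canonicalization that is locally Lipschitz almost everywhere. If the correspondence between points is known, the square root of the Gram matrix is a stable invariant (Claim 4). For a fixed number of equally weighted points, one can then remove the labels using embeddings of Euclidean quotients (Eriksson-Bique 2018), but the distortion bound grows with the number of points. We know of no earlier guarantee for unlabeled patterns that is independent of both their size and their Euclidean dimension.

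Our approach is as follows. At resolution $r$, a pattern is described by about $k=r^{-\rho}$ random landmarks and the weights around them. The geometry of the landmarks has about $k^2$ degrees of freedom. However, a *given* compressed pattern has only $\exp(\tilde O(k))$ landmark sequences, so a hash in dimension $\tilde O(k)$ distinguishes those of any two given patterns. This hash separates descriptions at distance $\delta$ with probability about $\sqrt k\,\delta/r$. We use it to correlate the landmarks chosen by different patterns. A disagreement at resolution $r$ costs $r^2$, and maximizing $r^2\min\{1,\sqrt k\,\delta/r\}$ over $r$ gives the exponent.

Several ingredients are borrowed. The hash is that of Andoni and Indyk (2006), based on the ball partitions of Charikar et al. (1998). Hierarchical correlated sampling goes back to Kleinberg and Tardos (2002), and we use a version with exponential clocks as in Li and Anantharam (2019). Our assignment of points to landmarks is a smoothed form of the partition of Calinescu, Karloff, and Rabani (2001). The main lower bound uses the Fourier argument of Khot and Naor (2006) and parity gadgets in the style of Cai, Fürer, and Immerman (1992) and O'Donnell et al. (2014).

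## 2 The Algorithm and Analysis

We assume $\rho\ge2$ in this section. Smaller values are covered by running the scheme with $\rho=2$. We need three tools, whose proofs are in the Appendix.

**Claim 2 (Hashing).** *For every Euclidean space, threshold $\tau>0$, and integer $m\ge1$, there is a random function $H$ with countable range such that, for all $u,v$,*
$$\Pr[H(u)\ne H(v)]=O\big(\sqrt m\,\|u-v\|/\tau\big),$$
*and $\Pr[H(u)=H(v)]\le e^{-m}$ whenever $\|u-v\|>\tau$.*

**Claim 3 (Correlated Sampling).** *Using one shared seed, one can draw a word from every finitely supported distribution on words of length $J$ over a countable alphabet, with the following property. The words drawn from $P$ and $P'$ differ in their first $j$ letters with probability at most $\sum_{l\le j}\|P_l-P'_l\|_1$, where $P_l$ is the distribution of the first $l$ letters.*

**Claim 4 (Known Correspondences).** *Let $V,V'$ be $d\times D$ matrices with $d\ge4$.*

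*(a) $\min_{R\in O(d)}\|V-RV'\|_F\le\big\||V|-|V'|\big\|_F\le\sqrt2\,\|V-V'\|_F$.*

*(b) Let $G$ be a $D\times2d$ standard Gaussian matrix. Let $Q,Q':\mathbb R^d\to\mathbb R^{2d}$ be linear isometries with $QVG=|VG|$ and $Q'V'G=|V'G|$, which exist by the SVD. Then*
$$\mathbb E\|QV-Q'V'\|_F^2=O\Big(\min_{R\in O(d)}\|V-RV'\|_F^2\Big).$$

**Compression.** Set
$$r_i=2^{-i},\qquad \eta=r_J^{\rho},\qquad n_0=(4/\eta)^\rho.$$
Let $N$ be the least power of two with $N\ge n_0/\eta^2$, and let $L=\lceil22\ln(JN/\eta)\rceil$. Both $L$ and $\log N$ are $O(J)$.

Run the algorithm of Gonzalez (1985) on $A$ until every point is within $\eta$ of a center, and move each weight to its nearest center. The centers are more than $\eta$ apart, so the resulting pattern $S=S_A$ has at most $n_0$ points. Also $\mathcal{EMD}(A,S)\le\eta^2$. Denote the weights of $S$ by $\mu$, and translate $A$ and $S$ so that the centroid of $S$ is the origin. All points now have norm at most $1$.

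**Addresses.** Fix a sequence of *landmarks* $x=(x_1,\dots,x_N)\in S^N$. For $1\le i\le J$, put
$$s_i=r_i/L,\qquad K_i(a,z)=\tfrac12\exp(-\|a-z\|/s_i).$$
At level $i$, a point $a$ scans the landmarks in order, stopping at $x_c$ with probability $K_i(a,x_c)$. Let $c_i$ be the index where it stops, with $c_i=\infty$ if it never does. Given $a$, the scans at different levels are independent.

Let $w_i^x$ be the distribution of the *address* $c=(c_1,\dots,c_i)$ when $a\sim\mu$. We write $c_{\le l}$ for a prefix and $\max c$ for the largest entry. For an address $c$ of length $i$, let $v^x(c)$ be the nearest point to $x_{c_i}-x_{c_{i-1}}$ in the Euclidean ball of radius $3r_i$ about the origin. Here $x_{c_0}=x_\infty=0$. We use three derived objects:

- $V^x$ is the matrix with one column $\sqrt{w_i^x(c)}\,v^x(c)$ for each $i\le J$ and each $c\in\{1,\dots,N,\infty\}^i$.
- $V_j^x$ is obtained from $V^x$ by zeroing the columns with $\max c>k_j$, where $k_j=\lceil r_j^{-\rho}\rceil\le N$.
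- $Z^x$ is the distribution of $\sum_{i\le J}v^x(c_{\le i})$ for $c\sim w_J^x$.

**Lemma 1.** *With probability at least $1-\eta^2$ over $x\sim\mu^N$, the following hold for all $1\le i,j\le J$ and $1\le k\le N$:*

*(a) $\Pr_{c\sim w_i^x}[\max c>k]\lesssim r_i^{-\rho}/k$ and $\Pr_{c\sim w_i^x}[\max c=\infty]\lesssim\eta^2$;*

*(b) $\|V^x-V_j^x\|_F\lesssim r_j$;*

*(c) $\mathcal{EMD}(S,Z^x)\lesssim r_J^2$.*

*We call such an $x$ good.*

*Proof.* For each $i$, split $S$ into $m_i\le\min\{n_0,(4/s_i)^\rho\}$ parts of diameter at most $s_i$. By the Chernoff bound, a part of weight at least $L/k$ contains at least $L/2$ of the first $k$ landmarks, except with probability $e^{-L/8}$. The total failure probability over all $i$, $k$, and parts is at most $JNn_0e^{-L/8}\le\eta^2$.

Suppose no failure occurs. A point of such a part passes the first $k$ landmarks with probability at most $(1-\frac1{2e})^{L/2}\le e^{-L/11}\le1/N$. The other parts have total weight at most $Lm_i/k$. Thus $\Pr[c_i>k]\le2Lm_i/k$. Summing over levels gives (a), where the second bound uses $k=N$.

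For (b), since $\rho\ge2$,
$$\|V^x-V_j^x\|_F^2\le\sum_i9r_i^2\Pr_{c\sim w_i^x}[\max c>k_j]\lesssim\sum_{i\le j}r_i^{2-\rho}r_j^\rho+\sum_{i>j}r_i^2\lesssim r_j^2.$$

For (c), the scan at level $i$ stops farther than $r_i$ from $a$ with probability at most $Ne^{-L}\le\eta^2$. So, except with probability $\lesssim\eta^2$, every scan stops and $\|a-x_{c_i}\|\le r_i$ for all $i$. In that case $v^x(c_{\le i})=x_{c_i}-x_{c_{i-1}}$, and these vectors sum to $x_{c_J}$, which is within $r_J$ of $a$. In every case the sum has norm at most $3$. ∎

Now fix $A,B\in\mathcal P_\rho$ and write
$$\delta_0=\delta(S_A,S_B)\le\delta(A,B)+2\eta.\tag{1}$$
We use $x$ for the landmarks of $S_A$ and $y$ for those of $S_B$. Square roots of distributions are taken entrywise.

**Lemma 2.** *The i.i.d. landmark sequences $x$ and $y$ can be coupled so that, for all $i$ and $j$,*
$$\mathbb E\big\|\sqrt{w_i^x}-\sqrt{w_i^y}\big\|^2\lesssim\delta_0^2/r_i^2,\qquad\mathbb E\big\||V_j^x|-|V_j^y|\big\|_F^2\lesssim\delta_0^2.$$

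*Proof.* Applying an orthogonal map to $S_B$ and $y$ changes neither $w_i^y$ nor $|V_j^y|$. We may therefore assume that a flow $\pi$ between $S_A$ and $S_B$ has cost $\delta_0^2$. Draw the pairs $(x_c,y_c)$ independently from $\pi$.

Fix a level and drop its index. Put $\bar K(a)=\sum_z\mu(z)K(a,z)$. We first show that, for every $z\in S_A$,
$$\sum_a\mu(a)\frac{K(a,z)}{\bar K(a)}=O(1).\tag{2}$$
For each integer $u\ge1$, the shell $\{a:(u-1)s\le\|a-z\|<us\}$ splits into at most $(4u)^\rho$ parts of diameter at most $s$. On a part $U$ we have $\bar K(a)\ge\mu(U)/(2e)$, so $U$ contributes at most $e^{2-u}$. Summing over $u$ proves (2). The same bound holds for $S_B$.

Fix $a\in S_A$ and $b\in S_B$. Let $p,p'$ be the distributions of their stopping indices, and write $K_c=K(a,x_c)$ and $K'_c=K(b,y_c)$. Then
$$|\ln(K_c/K'_c)|\le t_c:=\big(\|a-b\|+\|x_c-y_c\|\big)/s.$$
Expanding $2-2\sum_c\sqrt{p(c)p'(c)}$ and telescoping gives
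$$\|\sqrt p-\sqrt{p'}\|^2=\sum_{c=1}^N\Big[\big(\sqrt{K_c}-\sqrt{K'_c}\big)^2+\big(\sqrt{1-K_c}-\sqrt{1-K'_c}\big)^2\Big]\prod_{l<c}\sqrt{(1-K_l)(1-K'_l)}.$$
Since $K_c,K'_c\le1/2$, the second square is at most the first, and the bracket is at most $(K_c+K'_c)t_c^2/2$. Each factor of the product is at most $1-(K_l+K'_l)/2$. Using independence and summing the geometric series,
$$\mathbb E\|\sqrt p-\sqrt{p'}\|^2\le\frac{\mathbb E[(K_1+K'_1)t_1^2]}{\mathbb E[K_1+K'_1]}\le\frac{\mathbb E[K_1t_1^2]}{\mathbb EK_1}+\frac{\mathbb E[K'_1t_1^2]}{\mathbb EK'_1}.$$
Average over $(a,b)\sim\pi$. By (2), the first term on the right averages to at most
$$\frac2{s^2}\Big(\delta_0^2+\mathbb E\Big[\|x_1-y_1\|^2\sum_a\mu(a)\frac{K(a,x_1)}{\bar K(a)}\Big]\Big)=O(\delta_0^2/s^2),$$
and the second term is symmetric. The squared Hellinger distance $\|\sqrt p-\sqrt{p'}\|^2$ is subadditive over products and jointly convex. Combining levels $1,\dots,i$ and mixing over $(a,b)\sim\pi$ gives the first inequality.

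Next let $c_i$ be the stopping index of $a\sim\mu$ on $x$ at level $i$. Again by (2),
$$\mathbb E\|x_{c_i}-y_{c_i}\|^2=\sum_a\mu(a)\sum_{c=1}^N(1-\bar K(a))^{c-1}\,\mathbb E\big[K(a,x_1)\|x_1-y_1\|^2\big]=O(\delta_0^2).\tag{3}$$
Comparing columns,
$$\|V^x-V^y\|_F^2\le\sum_i\Big(2\,\mathbb E_{c\sim w_i^x}\|v^x(c)-v^y(c)\|^2+18r_i^2\big\|\sqrt{w_i^x}-\sqrt{w_i^y}\big\|^2\Big).$$
Projection onto a ball is $1$-Lipschitz, so (3) and the first inequality give $\mathbb E\|V^x-V^y\|_F^2\lesssim\delta_0^2$. Zeroing the same columns of both matrices does not increase their distance. Claim 4(a) finishes the proof. ∎

**Keys.** The coupling in Lemma 2 needs both patterns. We now imitate it with a shared seed. For $k\in\{1,2,4,\dots,N\}$, let $f_{i,k}^x$ be the restriction of $\sqrt{w_i^x}$ to the addresses with $k/2<\max c\le k$.

The *key* of $x$ is a word of length $J$. Its $j$-th letter is the tuple of hash values of the following features, each computed with its own independent function from Claim 2.

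| Feature | Threshold $\tau$ | Parameter $m$ |
|---|---|---|
| $\lvert V_j^x\rvert$, in Frobenius norm | $r_j$ | $Lk_j$ |
| $f_{i,k}^x$, for all $i\le j$ and all $k$ | $r_j^2\,r_i^{\rho/2-2}\sqrt k$ | $Lk$ |

For a given pattern, a feature hashed with parameter $Lk$ depends only on $x_1,\dots,x_k$. It therefore takes at most $n_0^k$ values.

> **Algorithm 1: Oblivious Alignment**
>
> **Input:** A pattern $A\in\mathcal P_\rho$ and $\epsilon\in(0,1/2]$.
>
> **Shared seed:** The hash functions, the seed of Claim 3, and the matrix $G$ of Claim 4, all independent.
>
> 1. Compute the compressed pattern $S$, and translate $A$ and $S$ as above.
> 2. Compute the distribution $P^A$ of the key of $x\sim\mu^N$, with the hash functions held fixed.
> 3. Draw $h(A)\sim P^A$ using Claim 3. With private coins, draw $x\sim\mu^N$ conditioned on having key $h(A)$.
> 4. Find a linear isometry $Q:\mathbb R^d\to\mathbb R^{2d}$ with $QV^xG=|V^xG|$. Output $A^*=Q(A)$.

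Let $j^*$ be the length of the longest common prefix of $h(A)$ and $h(B)$.

**Lemma 3.** *For $1\le j\le J$, we have $\Pr[j^*<j]\lesssim\delta_0\,r_j^{-1-\rho/2}$.*

*Proof.* Couple $x$ and $y$ as in Lemma 2, independently of the hash functions. In letter $j$, the hashes of $|V_j^x|$ and $|V_j^y|$ differ with probability $\lesssim\sqrt{k_j}\,\delta_0/r_j\lesssim\delta_0r_j^{-1-\rho/2}$. Those of $f_{i,k}^x$ and $f_{i,k}^y$ differ with probability
$$\lesssim\frac{\sqrt k\,\delta_0/r_i}{r_j^2r_i^{\rho/2-2}\sqrt k}=\delta_0\,r_j^{-2}r_i^{1-\rho/2}\le\delta_0\,r_j^{-1-\rho/2}.$$
Earlier letters satisfy smaller bounds, and there are $O(J^3)$ hashes in all.

For fixed hash functions, $\|P^A_l-P^B_l\|_1$ is at most twice the probability that the keys of $x$ and $y$ differ in their first $l$ letters. Apply Claim 3 and average over the hash functions. ∎

**Lemma 4.** *There is an event of probability at least $1-3\eta^2$, determined by the randomness other than $G$, on which $\mathbb E_G\,\mathcal{EMD}(A^*,B^*)\lesssim r_{j^*}^2$.*

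*Proof.* Now let $x$ and $y$ be the sequences chosen in Step 3. Each has its original i.i.d. distribution, so both are good except with probability $2\eta^2$.

Say that a hash function *fails* if it gives the same value to two feature values at distance more than $\tau$, one possible for $S_A$ and one possible for $S_B$. With parameter $Lk$, this has probability at most $n_0^{2k}e^{-Lk}\le n_0^2e^{-L}$. There are at most $3J^2N$ hash functions, and $3J^2Nn_0^2e^{-L}\le\eta^2$. Our event is that $x$ and $y$ are good and no hash fails.

Both poses lie in the unit ball, so their EMD is always at most $4$. This settles $j^*=0$. Let $j=j^*\ge1$. Then the features of $x$ and $y$ in letter $j$ are within their thresholds. Claim 4(a) and Lemma 1(b) give $\min_R\|V^x-RV^y\|_F\lesssim r_j$. If $Q,Q'$ are the isometries from Step 4, Claim 4(b) yields
$$\mathbb E_G\|QV^x-Q'V^y\|_F^2\lesssim r_j^2.\tag{4}$$

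By Lemma 1(a), $\|f_{i,k}^x\|^2$ and $\|f_{i,k}^y\|^2$ are $\lesssim r_i^{-\rho}/k$ (for $k=1$ this is trivial). For $i\le j$, Cauchy–Schwarz on each block gives
$$\|w_i^x-w_i^y\|_1\lesssim\eta^2+\sum_k\|f_{i,k}^x-f_{i,k}^y\|\big(\|f_{i,k}^x\|+\|f_{i,k}^y\|\big)\lesssim r_j^2/r_i^2.\tag{5}$$
The final bound also holds for $i>j$, since the left side is at most $2$.

By Claim 3 and (5), we can couple $c\sim w_J^x$ and $c'\sim w_J^y$ so that $\Pr[c_{\le i}\ne c'_{\le i}]\lesssim r_j^2/r_i^2$ for all $i$. Then
$$\mathbb E\|Qv^x(c_{\le i})-Q'v^y(c'_{\le i})\|^2\le36r_i^2\Pr[c_{\le i}\ne c'_{\le i}]+\sum_u w_i^x(u)\|Qv^x(u)-Q'v^y(u)\|^2,$$
where $u$ ranges over the addresses of length $i$. The last sum is at most
$$2\|QV^x-Q'V^y\|_F^2+18r_i^2\|w_i^x-w_i^y\|_1,$$
because $(\sqrt w-\sqrt{w'})^2\le|w-w'|$. Summing over the levels and applying Cauchy–Schwarz,
$$\mathcal{EMD}\big(Q(Z^x),Q'(Z^y)\big)\lesssim r_j^2+\|QV^x-Q'V^y\|_F^2.$$
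The lemma follows from (4), Lemma 1(c), the compression error $\eta\le r_J$, and the triangle inequality for $\sqrt{\mathcal{EMD}}$. ∎

**Theorem 1.** *Let $\rho\ge2$. For all $A,B\in\mathcal P_\rho$ in $\mathbb R^d$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal{EMD}(A^*,B^*)\lesssim\mathrm{OPT}(A,B)^{2/(\rho+2)}+\epsilon^2.$$
*For $\rho<2$, the same bound holds with exponent $1/2$.*

*Proof.* By Lemmas 3 and 4, the expectation is
$$\lesssim\eta^2+r_J^2+\sum_{j=1}^Jr_j^2\min\{1,\delta_0r_j^{-1-\rho/2}\}.$$
Since $4/(\rho+2)\le1$, we have $\min\{1,t\}\le t^{4/(\rho+2)}$ for $t\geq 0$. Each summand is therefore at most $\delta_0^{4/(\rho+2)}$. Now use (1) and $\eta^{4/(\rho+2)}\le r_J^2\le\epsilon^2$. ∎

By averaging and concavity, any finite collection in $\mathcal P_\rho$ has a single placement whose mean EMD, under any prescribed distribution on pairs, obeys the same bound in terms of the mean $\mathrm{OPT}$. The size of the collection does not enter. The keys also give an embedding that works for every unknown transformation at once.

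**Theorem 2.** *Let $\rho\ge2$. For every $d$ and $\epsilon$, there is a map $\varphi:\mathcal P_\rho\to L_1$ such that, for all $A,B$,*
$$\|\varphi(A)-\varphi(B)\|_1\le\delta(A,B)+\epsilon,\qquad\delta(A,B)^{1+\rho/2}\lesssim\|\varphi(A)-\varphi(B)\|_1+\epsilon.$$

*Proof.* Define $\varphi_0(A)$ as a function of the seed and a word. Its value is $r_j^{1+\rho/2}$ if the word is the prefix of $h(A)$ of some length $j\geq 1$, and zero otherwise. With counting measure on words,
$$\|\varphi_0(A)-\varphi_0(B)\|_1=2\sum_{j=1}^Jr_j^{1+\rho/2}\Pr[j^*<j].\tag{6}$$
Write $\delta=\delta(A,B)$. By Lemma 3 and (1), this quantity is $\lesssim\delta+\epsilon$. Dividing $\varphi_0$ by the hidden factor gives $\varphi$ and the first inequality.

Suppose $\Pr[j^*\ge j]>1/2$. Since $3\eta^2<1/2$, some outcome in the event of Lemma 4 has $j^*\ge j$. Any two poses have EMD at least $\delta^2$, so $\delta\le\Lambda r_j$ for a fixed $\Lambda$ with $1\le\Lambda\lesssim1$.

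If $\delta\le\Lambda r_J$, the second inequality is immediate. Otherwise, take the least $j\ge1$ with $\delta>\Lambda r_j$. Then $\Pr[j^*<j]\ge1/2$ and $r_j\ge\delta/(2\Lambda)$. The $j$-th term of (6) gives the second inequality. ∎

## 3 The Time Complexity

Let $n=|A|$. We count real arithmetic operations, treating the SVD as a polynomial-time operation.

**Step 1** takes $O(nn_0d)$ time.

**Steps 2 and 3** enumerate at most $n_0^N$ landmark sequences. Each has $2^{O(J^2)}$ addresses, and each ball partition takes $2^{O(m\log m)}$ expected time to evaluate, where $m\le LN$.

**Step 4** takes one SVD and $O(nd^2)$ further operations.

The expected total is
$$O\big(nd(n_0+d)\big)+\exp\big((2/\epsilon)^{O(\rho^2)}\big)\,\mathrm{poly}(d).$$
This is linear in $n$ and is spent once per pattern. The dependence on $\epsilon$ is far from practical: the scheme establishes which guarantees are attainable.

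When $d\ge2n_0$, no extra coordinates are needed. Rotate $S$ into the first $\lfloor n_0\rfloor$ coordinates, run Steps 2–4 there, and extend the resulting isometry to an orthogonal map of $\mathbb R^d$. The analysis is unchanged.

## 4 The Lower Bounds

We first treat $\rho=\log_2M$ with an integer $M\ge4$. Let $\ell$ be large and $r=2^{-\ell}$. In this section, $\lesssim$ hides factors polynomial in $\ell$. We encode systems of parity equations as patterns, so that changing one equation is cheap while most pairs of systems are far apart.

**Parity equations.** Take $n=\lfloor M^\ell/128\rfloor$ variables and a list of $m=16n$ triples, each consisting of three distinct variables. For $b\in\{\pm1\}^m$, let $b^t$ be $b$ with the entry of triple $t$ negated. For $z\in\{\pm1\}^n$, write $z_t=\prod_{i\in t}z_i$.

Call $b$ and $b'$ *equivalent* if some $z$ satisfies $b'_t=b_tz_t$ for all $t$. Call them *far* if $\frac1m\sum_tb_tb'_tz_t\le\frac12$ for every $z$. Being far depends only on the equivalence classes.

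**Lemma 5.** *There are an absolute constant $\gamma\in(0,1)$ and a choice of triples such that, for independent uniform $b$, $b'$, and $t$:*

*(a) $b$ and $b'$ are far with probability at least $1/2$;*

*(b) every map $F$ from $\{\pm1\}^m$ to a Hilbert space that is constant on equivalence classes satisfies*
$$\mathbb E\|F(b)-F(b^t)\|^2\ge2\gamma\,\mathbb E\|F(b)-F(b')\|^2.$$

*Proof.* For any triples, Hoeffding's inequality bounds the failure probability in (a) by $2^ne^{-m/8}\le1/2$.

Choose the triples independently and uniformly. Call a set of triples *even* if each variable occurs in it an even number of times. An even set of size $s$ has $s$ even and uses at most $3s/2$ variables. For $s\le 2n/3$, such a set exists with probability at most
$$\binom ms\binom n{3s/2}\Big(\frac{3s}{2n}\Big)^{3s}\le\big(C\sqrt{s/n}\big)^s,$$
with $C$ absolute. For small $\gamma$, these bounds sum to less than $1$ over $1\le s\le\gamma m$. Fix triples for which every nonempty even set has size at least $\gamma m$.

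If $F$ is constant on classes, its Fourier coefficient $\hat F(U)$ vanishes unless $U$ is even. The two expectations in (b) equal $4\sum_U\frac{|U|}m\|\hat F(U)\|^2$ and $2\sum_{U\ne\emptyset}\|\hat F(U)\|^2$, respectively. ∎

**The patterns.** Put $\theta=\frac{\ell-1}{2(\ell+1)}$ and $\lambda=\lceil\log_2\ell\rceil$. For each word $\omega\in\{1,\dots,M\}^\ell$, define the *site*
$$p(\omega)=\sum_{j=1}^\ell\theta^j\,e(j;\omega_{j-\lambda+1},\dots,\omega_j).$$
Letters with index below $1$ are omitted, and the vectors $e(\cdot)$ with distinct arguments are orthonormal. Let
$$D_j^2=2\sum_{i=j}^\ell\theta^{2i},\qquad\sigma=\frac{D_\ell}{4\ell}.$$
Then $D_{j+1}\le\theta D_j$, $D_\ell\le\sqrt2\,r$, and $\sigma=\Theta(r/\ell)$. If two words first differ at position $j$, the squared distance between their sites lies in $[(1-\theta^{2\lambda})D_j^2,\,D_j^2]$. In particular, distinct sites are at least $16\sigma$ apart.

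The sites have affine dimension $q\le\ell M^\lambda\lesssim1$. Choose sites $p_0,\dots,p_q$, called *anchors*, that span a simplex of maximum volume. By Cramer's rule, every site is an affine combination of the anchors with coefficients in $[-1,1]$.

Give each triple four sites of its own that are not anchors. This is possible because $4m\le M^\ell/2$. Let $u_1,\dots,u_n$ be orthonormal vectors orthogonal to all sites. The pattern $A_b$ consists of:

- the anchors, where $p_i$ has weight $(i+1)\beta$ and $\beta=\frac1{(q+1)(q+2)}$;
- for each triple $t$ and each $i\in t$, the two points $p\pm\sigma u_i$, using a different site $p$ of $t$ for each $i$;
- at the fourth site $p$ of $t$, the four points $p+\sigma\sum_{i\in t}\zeta_iu_i$ with $\zeta_i=\pm1$ and $\prod_{i\in t}\zeta_i=b_t$.

The anchors have total weight $1/2$. Each of the other $10m$ points has weight $1/(20m)$, which is at most $\beta/2$ for large $\ell$. Distinct points are at least $2\sigma$ apart.

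**Lemma 6.** *Each $A_b$ belongs to $\mathcal P_\rho$. Equivalent vectors give congruent patterns, and $\mathrm{OPT}(A_b,A_{b^t})\le r^{\rho+2}$.*

*Proof.* Two points at the same site are within $2\sqrt3\sigma\le D_\ell/\ell$. Two points whose words first differ at position $j$ have distance in $[(1-1/\ell)D_j,(1+1/\ell)D_j]$. Since $D_1^2\le2/3$, the diameter is at most $1$.

Consider $Ball(a,2R)$. If all its points have the same site, there are at most $4\le M$ of them. Otherwise, let $j$ be the first position where the word of one of its points differs from that of $a$. Then $2R\ge(1-1/\ell)D_j$. Group the points by their $j$-th letter. Each group has diameter at most $(1+1/\ell)\theta D_j\le R$ if $j<\ell$, and at most $D_\ell/\ell\le R$ if $j=\ell$. So $M$ balls of radius $R$ suffice.

The orthogonal map that fixes the sites and sends $u_i$ to $z_iu_i$ gives the congruence. Finally, changing $b_t$ moves four points by $2\sigma$ each. This costs $4\sigma^2/(5m)\le r^{\rho+2}$, because $m\ge r^{-\rho}/16$. ∎

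For a pose $\mathcal T(A_b)$ with linear part $Q$, define the unit vector
$$\psi(b,\mathcal T)=\frac1{\sqrt m}\Big(b_t\bigotimes_{i\in t}Qu_i\Big)_{t=1}^m.$$

**Lemma 7.** *There is $E_0\gtrsim r^2$ such that any two poses in a common space, with $\psi=\psi(b,\mathcal T)$ and $\psi'=\psi(b',\mathcal T')$, satisfy the following:*

*(a) if $b$ and $b'$ are far, then $\|\psi-\psi'\|^2\ge1$;*

*(b) if $\mathcal{EMD}(\mathcal T(A_b),\mathcal T'(A_{b'}))<E_0$, then $\|\psi-\psi'\|^2\le\gamma/2$.*

*Proof.* We have $\langle\psi,\psi'\rangle=\frac1m\sum_tb_tb'_t\prod_{i\in t}\langle Qu_i,Q'u_i\rangle$. This is a multilinear function of $n$ numbers in $[-1,1]$, so its maximum is attained at a sign vector. For a far pair it is at most $1/2$, which proves (a).

For (b), set
$$\kappa=\sqrt{\gamma/80},\qquad\xi=\frac{\kappa\sigma}{q+1},\qquad E_0=\min\Big\{\frac{\beta\xi^2}2,\frac{\kappa^4\sigma^2}{20}\Big\}.$$
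An optimal flow moves less than $\beta/2$ weight farther than $\xi$. By the separation of the points, the pairs within distance $\xi$ form a partial matching between the two poses. Hence every anchor has a partner, whose weight differs from its own by less than $\beta/2$. That partner must be the same anchor. Taking affine combinations,
$$\|\mathcal T(p)-\mathcal T'(p)\|\le(q+1)\xi=\kappa\sigma\quad\text{for every site }p.\tag{7}$$

Call a triple *intact* if each of its ten points in the first pose is within $\kappa\sigma$ of some point of the second. Every other triple contributes at least $\kappa^2\sigma^2/(20m)$ to the EMD. So at most $\kappa^2m$ triples are not intact.

Let $t$ be intact. If $\mathcal T(p+\sigma o)$ is within $\kappa\sigma$ of $\mathcal T'(p'+\sigma o')$, then (7) gives $\|p-p'\|\le(2\kappa+2\sqrt3)\sigma$. Thus $p=p'$ and $\|Qo-Q'o'\|\le2\kappa$. At the first three sites of $t$, this yields signs $z_i$ with
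$$\|Qu_i-z_iQ'u_i\|\le2\kappa\qquad(i\in t).$$
At the fourth site, the partner $o'$ of $o=\sum\zeta_iu_i$ is therefore within $8\kappa<2$ of $\sum\zeta_iz_iu_i$. Both are sign vectors, so they are equal, and $b'_t=b_t\prod_{i\in t}z_i$. Consequently the two tensors belonging to $t$ differ by at most $6\kappa$ before normalization. Altogether, $\|\psi-\psi'\|^2\le36\kappa^2+4\kappa^2=\gamma/2$. ∎

**Theorem 3.** *Let $\rho=\log_2M$ with an integer $M\ge4$. For every large $\ell$ there are a finite family in $\mathcal P_\rho$ and a distribution on its pairs, supported on pairs with $\mathrm{OPT}\le r^{\rho+2}$, such that:*

*(a) for every assignment of poses in a common Euclidean space, a random pair has EMD $\gtrsim r^2$ with probability at least $\gamma/8$;*

*(b) if a map $\varphi$ from the family to $L_1$ satisfies $\|\varphi(A)-\varphi(B)\|_1\le\delta(A,B)+r^{1+\rho/2}$ for all $A,B$, then some two members have $\delta(A,B)\gtrsim r$ and $\|\varphi(A)-\varphi(B)\|_1\le2r^{1+\rho/2}/\gamma$.*

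*Proof.* Choose a representative of each equivalence class, and write $[b]$ for the representative of $b$. The family consists of the patterns $A_{[b]}$, and the random pair is $(A_{[b]},A_{[b^t]})$. Lemma 6 bounds its $\mathrm{OPT}$.

Given poses $\mathcal T_{[b]}(A_{[b]})$, let $F(b)=\psi([b],\mathcal T_{[b]})$. Lemmas 5 and 7(a) give $\mathbb E\|F(b)-F(b^t)\|^2\ge\gamma$. By Lemma 7(b), this expectation is at most $\gamma/2+4\Pr[\mathcal{EMD}\ge E_0]$. This proves (a).

Distances in $L_1$ are squared Hilbert space distances, so Lemma 5(b) gives
$$\mathbb E\|\varphi(A_{[b]})-\varphi(A_{[b']})\|_1\le r^{1+\rho/2}/\gamma.$$
By Lemma 5(a), some far pair has image distance at most twice this bound. By Lemma 7, every far pair has $\mathrm{OPT}\ge E_0$. ∎

Take $\epsilon=r^{1+\rho/2}$. An exponent $\alpha>2/(\rho+2)$ in Theorem 1 would imply $r^2\lesssim r^{\alpha(\rho+2)}+r^{\rho+2}$ by part (a), which fails for large $\ell$. In the same way, part (b) excludes any exponent below $1+\rho/2$ in Theorem 2.

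The remaining doubling dimensions are $1$ and $\log_23$. For them we make the loop obstruction to continuous canonicalization (Dym, Lawrence, and Siegel 2024) quantitative.

**Theorem 4.** *Let $\alpha>1/2$. There are no oblivious schemes, one for each $\epsilon$, that achieve $\mathbb E\,\mathcal{EMD}(A^*,B^*)\le\mathrm{polylog}(1/\epsilon)\,(\mathrm{OPT}(A,B)^\alpha+\epsilon^2)$ on $\mathcal P_1$.*

*Proof.* For $v\in\mathbb R^2$ with $\|v\|\le10^{-3}$, consider six equally weighted points on a line:
$$B_v=\{\pm0.5,\ \pm0.49+v_1,\ \pm0.4+v_2\}.$$
Repeatedly split this set at its largest gap. At every split, both parts have diameter at most half the gap, so $B_v\in\mathcal P_1$. Also $B_{-v}=-B_v$ and $\mathrm{OPT}(B_v,B_{v'})\le\|v-v'\|^2$.

Take poses of $B_v$ and $B_{v'}$ with EMD $E$, and let $g,g'$ be the images of the unit direction vector of the line. Some optimal flow is a bijection, and it moves each point by at most $\sqrt{6E}$. When $E$ is below a small absolute constant, this bijection sends endpoints to endpoints and nearly preserves distances to them. It therefore preserves or reverses the order. In the first case $\|g-g'\|=O(\sqrt E)$. In the second, $\|g+g'\|$ and $\|v+v'\|$ are $O(\sqrt E)$. Thus, for every $E$,
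$$\min_\pm\|g\pm g'\|=O(\sqrt E),\qquad\langle g,g'\rangle\le0\ \Longrightarrow\ \|v+v'\|=O(\sqrt E).\tag{8}$$

Suppose the schemes exist. Take $k=2^\ell$ and $\epsilon=1/k$, and let $\Lambda=\mathrm{poly}(\ell)$ be the factor in the guarantee. For $0\le t\le k$, put $v^{(t)}=s(\cos\frac{\pi t}k,\sin\frac{\pi t}k)$. Run the scheme on $B_{v^{(t)}}$ for $t<k$, obtaining directions $g_t$. For $t=k$, reuse the pose from $t=0$, so that $g_k=-g_0$.

Every $t$ is reached from $0$ using at most one dyadic step of each length. Bound the largest step of each length by the square root of the sum of squares. By (8),
$$\mathbb E\max_t\min_\pm\|g_t\pm g_0\|\le O(1)\sum_{l=0}^\ell\Big(2^l\Lambda\big((\pi s2^{-l})^{2\alpha}+k^{-2}\big)\Big)^{1/2}=O_\alpha\big(\sqrt\Lambda\,(s^\alpha+k^{-1/2})\big).$$
Choose $s=1/\mathrm{poly}(\ell)\le10^{-3}$ so that this is at most $1/10$ for large $\ell$.

With probability at least $1/2$, every $g_t$ is then within $1/5$ of $g_0$ or $-g_0$. Since $g_k=-g_0$, two consecutive directions have negative inner product. By (8), their poses have EMD $\Omega(s^2)$. The expected sum of the $k$ consecutive EMDs is therefore at least $1/\mathrm{poly}(\ell)$. The guarantee bounds this sum by $k\Lambda((\pi/k)^{2\alpha}+k^{-2})=2^{-\Omega(\ell)}$, a contradiction. ∎

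## 5 Conclusion

Patterns of low doubling dimension can be aligned without being compared, and the best possible exponent is $\min\{1/2,\,2/(\rho+2)\}$. Up to $\rho=2$, a single reflection symmetry already forces this loss. Above $\rho=2$, a larger loss comes from many symmetries at small scales. We have not determined the exact logarithmic factors, the embedding exponent for $\rho<2$, or whether the extra coordinates can be avoided when $d$ is small. The best running time of an oblivious scheme is also open.

## Appendix

**Proof of Claim 2.** Apply a matrix $\Phi$ with $m$ rows and independent $N(0,1/m)$ entries. In $\mathbb R^m$, take an infinite sequence of independently and uniformly shifted grids of disjoint balls, with radius $\tau/10$ and spacing $4\tau/10$. Let $H(u)$ name the first ball containing $\Phi u$. Finding it takes $2^{O(m\log m)}$ expected time.

Given $\Phi$, the separation probability is at most the volume of the symmetric difference of the balls around $\Phi u$ and $\Phi v$, divided by the volume of one ball. This is $O(\sqrt m\,\|\Phi(u-v)\|/\tau)$, and $\mathbb E\|\Phi(u-v)\|\le\|u-v\|$.

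If $\|u-v\|>\tau$, a collision requires $\|\Phi(u-v)\|\le\|u-v\|/5$. The chi-square lower tail bounds this probability by $(e/25)^{m/2}\le e^{-m}$. ∎

**Proof of Claim 3.** The seed assigns an independent standard exponential variable $E_v$ to each nonempty word $v$. Write $P(v)$ for the probability of the prefix $v$. Start at the empty word, and repeatedly move to the one-letter extension $v$ minimizing $E_v/P(v)$. The resulting word has distribution $P$.

Suppose the walks for $P$ and $P'$ are both at $u$, and let $v,v'$ range over its extensions. If $P(v),P'(v)>0$, both walks choose $v$ with probability
$$\Big(\sum_{v'}\max\Big\{\frac{P(v')}{P(v)},\frac{P'(v')}{P'(v)}\Big\}\Big)^{-1}\ge\frac{\min\{P(v),P'(v)\}}{\sum_{v'}\max\{P(v'),P'(v')\}}.$$
They therefore part at $u$ with conditional probability at most $\sum_v|P(v)-P'(v)|/P(u)$. Both reach $u$ with probability at most $P(u)$. Sum over all $u$ of length less than $j$. ∎

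**Proof of Claim 4.** The second inequality in (a) is the theorem of Araki and Yamagami (1981). For the first, the squared minimum equals $\|V\|_F^2+\|V'\|_F^2-2\|VV'^T\|_*$, and
$$\|VV'^T\|_*=\big\||V|\,|V'|\big\|_*\ge\operatorname{tr}(|V|\,|V'|).$$

For (b), replace $(V',Q')$ by $(RV',Q'R^T)$ for the minimizing $R$, and put $W=V-V'$. By (a),
$$\|(Q-Q')VG\|_F=\big\||VG|-|V'G|-Q'WG\big\|_F\le(1+\sqrt2)\|WG\|_F.$$
We may assume $V\ne0$. The rows of $(Q-Q')V$ lie in the row space of $V$. Restricted to this space, $G$ is a standard Gaussian matrix with at most $d$ rows and $2d$ columns. If $\sigma_{\min}$ is its least singular value, then
$$\|(Q-Q')V\|_F\le(1+\sqrt2)\|WG\|_F/\sigma_{\min}.$$
For a $d\times2d$ standard Gaussian matrix with $d\ge4$, Proposition 10.4 of Halko, Martinsson, and Tropp (2011) states that
$$\Pr\Big[\sigma_{\min}^{-1}\ge t\,\frac{e\sqrt{2d}}{d+1}\Big]\le t^{-(d+1)}\qquad(t\ge1).$$
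Deleting rows does not decrease $\sigma_{\min}$, so $\mathbb E\sigma_{\min}^{-4}=O(d^{-2})$. Also $\mathbb E\|WG\|_F^4\le3(2d)^2\|W\|_F^4$. Cauchy–Schwarz gives $\mathbb E\|(Q-Q')V\|_F^2=O(\|W\|_F^2)$. Finally, $QV-Q'V'=(Q-Q')V+Q'W$. ∎
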